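\documentclass[onecolumn,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Lattice Compress-and-Forward from One Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Song and Devroye that nested lattice codes achieve the Compress-and-Forward (CF) rate of the three node Gaussian relay channel. The scheme keeps Voronoi codebooks, lattice quantization and binning, and successive nearest-point lattice decoding. The proof invokes no existence theorem for ``good'' lattices, no lattice coding theorem and no Gaussian approximation. We draw nested pairs of any integer index from a classical ensemble in the geometry of numbers, and bound the mean number of lattice points in a ball by slicing the ball. This bound yields one decoding lemma, which covers all three steps taken by the destination: decoding the relay, Wyner-Ziv reconstruction, and decoding the source. The relay uses the same nested pair for compression and for transmission.
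\end{abstract}

\section{Introduction}

Song and Devroye \cite{SD11,SD13} showed that, on the Gaussian relay channel, the random codebooks in the Compress-and-Forward (CF) scheme of Cover and El Gamal \cite{CEG} can all be replaced by nested lattice codes at no cost in rate. Their scheme is easy to describe. Most of the work in a complete proof lies in producing suitable lattices, and in showing that they withstand noise which is not Gaussian and which depends on the lattices themselves. In this paper we derive everything that is needed from one elementary counting bound.

{\bf Proofs based on covering.} The scheme of \cite{SD11} joins the lattice Wyner-Ziv code of Zamir, Shamai and Erez \cite{ZSE} to two copies of the channel code of Erez and Zamir \cite{EZ}. It calls for nested lattices that are Rogers-good and Poltyrev-good \cite{EZ,ELZ}, and it treats dithered codewords and quantization errors as asymptotically Gaussian. The journal version \cite{SD13} makes this step quantitative: the density of the mixed noise is at most a subexponential multiple of a Gaussian density, and the Poltyrev error exponent absorbs the multiple.

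{\bf Proofs based on linear codes.} Ordentlich and Erez \cite{OE} removed the need for covering and for error exponents. They lift nested random linear codes over a growing prime field, prove that the resulting lattices are good for quantization and good for coding, and show that mixtures of dithers and noise are semi norm-ergodic. They point out that this suffices for Wyner-Ziv coding and for many network schemes. Inserting their results into \cite{SD11} is the simplest earlier route to the lattice CF theorem that we know of. Other simplified treatments of lattice channel coding, also through linear codes, are given in \cite{Qi,dPZB}.

{\bf Ideas taken from earlier work.} The architecture of our scheme is that of \cite{SD11}, and dithering and Minimum Mean Squared Error (MMSE) scaling are used as in \cite{ZSE,EZ}. Averaging over randomly shifted layers of a lattice is a classical way to prove the Minkowski-Hlawka theorem; see Davenport and Rogers \cite{DR} and Rogers \cite{Rog}. The use of Jensen's inequality in Lemma \ref{lem:shape}, which controls a Voronoi region through a first moment, is due to Ordentlich \cite{Ord}. The comparison of a dither with a uniform point of a ball in Lemma \ref{lem:dec} adapts a step of \cite{EZ}, where the ball is a covering ball. Our relay map is a quantized relative of the modulo-lattice modulation of Kochman and Zamir \cite{KZ}.

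{\bf Contribution and paper organization.} The rates in this paper are known, and the contribution is the proof. Three observations shorten it. First, the layered ensemble comes with nesting built in: keeping every $M$-th layer of a random lattice gives a random lattice of the same kind. Volumes and indices are then exact, and there are no finite fields, rank conditions or grid approximations. Second, a two-line change of measure lets us apply a plain union bound even when the noise depends on the decoding lattice. A single lemma therefore serves for both channel decoding and Wyner-Ziv decoding. Third, since that lemma does not care which lattice of a pair is the finer one, one pair can do both of the relay's jobs.

Section \ref{sec:prelim} contains all the lattice theory we use, with proofs. Section \ref{sec:WZ} treats Wyner-Ziv coding in Theorem \ref{thm:WZ}. Section \ref{sec:CF} proves the main result, Theorem \ref{thm:CF}, and Section \ref{sec:concl} concludes. No proof relies on a cited result.

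\section{Preliminaries on nested lattice codes}
\label{sec:prelim}

Vectors lie in $\R^n$, limits are taken as $n\to\infty$ with all other parameters fixed, and logarithms are to base 2. We write $\cB(s)$ for the closed ball of radius $\sqrt{ns}$ about the origin. For a full-rank lattice $\Lambda$ we use the following notions.

$\bullet$ $x \bmod \Lambda$ is the shortest vector of $x+\Lambda$, with ties broken lexicographically. Thus $Q_\Lambda(x)=x-(x\bmod\Lambda)$ is a lattice point nearest to $x$.

$\bullet$ The {\it Voronoi region} $\cV(\Lambda)=\{x: Q_\Lambda(x)=0\}$ contains one point of each coset of $\Lambda$. Its volume is $V(\Lambda)$, and the {\it second moment} $\sigma^2(\Lambda)$ is the average of $\|x\|^2/n$ over it. If $\Lambda\subseteq\Lambda'$ has index $M$, the {\it nested lattice code} $\Lambda'\cap\cV(\Lambda)$ has $M$ codewords.

$\bullet$ The {\it Crypto lemma}: if $U$ is uniform on $\cV(\Lambda)$, so is $(x+U)\bmod\Lambda$ for each fixed $x$. This holds because $u\mapsto(x+u)\bmod\Lambda$ is a bijection of $\cV(\Lambda)$ that is piecewise a translation.

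$\bullet$ To {\it round} $y$ to the coset $c+\Lambda$ is to compute $c+Q_\Lambda(y-c)$. For any $x$ in that coset, the result equals $y-((y-x)\bmod\Lambda)$. So rounding returns $x$ exactly when the {\it error} $y-x$ lies in $\cV(\Lambda)$.

\medskip
{\bf Powers.} A random vector $W$ (one for each $n$) has {\it power} $s$ if $\E\big|\|W\|^2/n-s\big|\to0$. In that case $\Pr\{W\notin\cB(t)\}\to0$ for every $t>s$. We call $W$ {\it isotropic} if its law is invariant under orthogonal maps. White Gaussian noise is isotropic, with power equal to its variance. If $W$ and $W'$ are independent and isotropic with powers $s$ and $s'$, then
\[
\E\langle W,W'\rangle^2=\tfrac1n\,\E\|W\|^2\,\E\|W'\|^2=O(n).
\]
Hence $W+W'$ is isotropic with power $s+s'$. In short, {\it powers add}.

\medskip
{\bf Random nested lattices.} Fix $\eta>0$. Let $\theta$ be uniform on $[0,n)^{n-1}$ and let $T$ be an independent, uniformly distributed orthogonal map. For each integer $M\ge1$ put
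\[
L_M=T\,\big\{(nz+kM\theta,\;kM\eta)\;:\;z\in\Z^{n-1},\ k\in\Z\big\}.
\]
Up to the map $T$, the lattice $L_1$ is a stack of shifted copies of $n\Z^{n-1}$ at spacing $\eta$, so its volume is the constant $n^{n-1}\eta$. By a {\it random lattice} we mean one with the law of $L_1$ for some $\eta$. The sublattice $L_M$ consists of every $M$-th layer and has index $M$. It is again a random lattice, because $M\theta$ is uniform modulo $n\Z^{n-1}$.

A random lattice $\Lambda$ has {\it size} $s>0$ if $V(\Lambda)=\Vol\cB(s_n)$ with $s_n\to s$. Then, for every $t>0$,
\begin{equation}
\Vol\cB(t)/V(\Lambda)=(t/s+o(1))^{n/2}. \label{eq:ratio}
\end{equation}
Given $s>0$ and $\rho>1$, choose $\eta$ so that $V(L_1)=\Vol\cB(s)$, and take $M=\lceil\rho^{n/2}\rceil$. We call $L_M\subseteq L_1$ a {\it random pair} of sizes $\rho s$ and $s$. The rate $\frac1n\log M$ of its nested lattice code tends to $\frac12\log\rho$.

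Probabilities and expectations include the draw of the lattices. The next lemma is our counting bound.

\begin{lem}
\label{lem:count}
Let $\Lambda$ be a random lattice, and let $B$ be a fixed closed ball of radius at most $n/4$ that contains the origin. Then
\[
\E\,\big|(\Lambda\setminus\{0\})\cap B\big|\le \Vol (B)/V(\Lambda)+2^{1-n}.
\]
\end{lem}

\begin{proof}
Conditioning on $T$ and replacing $B$ by $T^{-1}B$, we may take $T$ to be the identity. The layer $k=0$ meets $B$ only at the origin. Let $A(h)\le(n/2)^{n-1}$ be the $(n-1)$-dimensional volume of the slice of $B$ at height $h$. A layer $k\ne0$ is a uniformly shifted copy of $n\Z^{n-1}$, so on average it has $A(k\eta)/n^{n-1}$ points in $B$. Each set $\{h:A(h)>y\}$ with $y>0$ is an interval, and an interval of length $\ell$ contains at most $\ell/\eta+1$ multiples of $\eta$. Integrating over $0<y<\max A$ gives
\[
\sum_k A(k\eta)\le\Vol(B)/\eta+\max A .
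\]
Now divide by $n^{n-1}$.
\end{proof}

Applied to balls larger than $V(\Lambda)$, the bound determines the power of a dither.

\begin{lem}
\label{lem:shape}
Let $\Lambda$ be a random lattice of size $s$ and, given $\Lambda$, let $U$ be uniform on $\cV(\Lambda)$. Then $U$ is isotropic and has power $s$.
\end{lem}

\begin{proof}
Isotropy comes from $T$, since ties occur on a null set. Let $B=\cB(t)$ and $\tau=\Vol(B)/V(\Lambda)$. If $t<s$, then $\Pr\{U\in B\}\le\tau$, which is exponentially small by \eqref{eq:ratio}.

Let $t>s$. A coset of $\Lambda$ meets $B$ exactly when its shortest vector lies in $B$. Counting each such coset once,
\[
\Vol(\cV(\Lambda)\cap B)=\int_B\frac{dx}{|(x+\Lambda)\cap B|}.
\]
The denominator equals $|\Lambda\cap(B-x)|$, whose mean is at most $\tau+2$ for large $n$ by Lemma \ref{lem:count}. Jensen's inequality gives $\Pr\{U\in B\}\ge\tau/(\tau+2)$. So $\Pr\{U\notin B\}\le2/\tau$, which is again exponentially small.

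Finally, $\eta\le(4ns_n)^{n/2}/n^{n-1}\le n$ for large $n$. Moving to the nearest layer and then to its nearest point shows that every point of $\R^n$ is within $n^{3/2}$ of $\Lambda$. Hence $\|U\|^2/n\le n^2$ always, and events of exponentially small probability contribute $o(1)$ to $\E\big|\|U\|^2/n-s\big|$. Letting $t$ approach $s$ from both sides finishes the proof.
\end{proof}

Applied to balls smaller than $V(\Lambda')$, the bound shows that rounding to $\Lambda'$ succeeds. The joint law of the two lattices below is arbitrary, so they may form a random pair in either order.

\begin{lem}
\label{lem:dec}
Let $\Lambda,\Lambda'$ be random lattices of sizes $s,s'$ and, given both, let $U$ be uniform on $\cV(\Lambda)$. Let $Z$ be independent of $(\Lambda,\Lambda',U)$ and let $c\in\R$. If $W=cU+Z$ has a power smaller than $s'$, then $\Pr\{W\notin\cV(\Lambda')\}\to0$.
\end{lem}

\begin{proof}
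Choose $t$ strictly between the power of $W$ and $s'$, and then $a\in(1,2)$ with $at<s'$. Let $F=\cB(t)\setminus\cV(\Lambda')$. If $w\in F$, the ball $w+\cB(t)$ contains both the origin and the nonzero point $Q_{\Lambda'}(w)$. By Lemma \ref{lem:count}, for large $n$ every fixed $w$ satisfies
\[
\Pr\{w\in F\}\le\varepsilon_n:=\Vol\cB(t)/V(\Lambda')+2^{1-n}=(t/s'+o(1))^{n/2}+2^{1-n}.
\]
As $Z$ is independent of $\Lambda'$, we also have $\Pr\{cu+Z\in F\}\le\varepsilon_n$ for every fixed $u$. Therefore
\begin{align*}
\Pr\{U\in\cB(as),\ W\in F\}&=\frac1{V(\Lambda)}\int_{\cB(as)}\Pr\{u\in\cV(\Lambda),\ cu+Z\in F\}\,du\\
&\le(a+o(1))^{n/2}\,\varepsilon_n\;\to\;0 .
\end{align*}
The only other ways to have $W\notin\cV(\Lambda')$ are $U\notin\cB(as)$ and $W\notin\cB(t)$. Their probabilities vanish by Lemma \ref{lem:shape} and by the choice of $t$.
\end{proof}

\section{Lattice codes for the $(X+Z_1,X+Z_2)$ Wyner-Ziv problem}
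\label{sec:WZ}

{\bf Problem statement.} An encoder observes $Y=X+Z_1$ and describes it to a decoder that observes $X+Z_2$. We assume that $X,Z_1,Z_2$ are independent and isotropic, with positive powers $P,N_1,N_2$. This includes white Gaussian vectors, and also the dithered lattice codeword that plays the role of $X$ in Section \ref{sec:CF}. Put
\[
\alpha=\frac{P}{P+N_2},\qquad S=N_1+\frac{PN_2}{P+N_2}.
\]

\begin{thm}
\label{thm:WZ}
Let $D>0$ and $\rho>1+S/D$. Independently of $(X,Z_1,Z_2)$, draw a random pair $\Lambda\subseteq\Lambda_q$ of sizes $\rho D$ and $D$ and a dither $U$ uniform on $\cV(\Lambda_q)$, all known at both ends. Let $E_q=(Y+U)\bmod\Lambda_q$. By sending one codeword of $\Lambda_q\cap\cV(\Lambda)$, the encoder enables the decoder to find $\widehat Y=Y-E_q$ by a single rounding, with probability tending to one.
\end{thm}

We prove the theorem by describing the two ends in turn.

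\medskip
{\bf Encoding.} The encoder sends $I=Q_{\Lambda_q}(Y+U)\bmod\Lambda$. By the Crypto lemma, $E_q$ is uniform on $\cV(\Lambda_q)$ given the lattices and $(X,Z_1,Z_2)$. So $(\Lambda,\Lambda_q,E_q)$ is independent of $(X,Z_1,Z_2)$, and by Lemma \ref{lem:shape} the vector $E_q$ is isotropic with power $D$.

{\bf Decoding.} The target $\widehat Y=Q_{\Lambda_q}(Y+U)-U$ lies in the known coset $I-U+\Lambda$. The decoder rounds $\alpha(X+Z_2)$ to this coset. The error is
\[
W=\alpha(X+Z_2)-\widehat Y=E_q+G,\qquad G=-(1-\alpha)X+\alpha Z_2-Z_1 .
\]
Since powers add, $G$ has power $S$ and $W$ has power $D+S<\rho D$. Lemma \ref{lem:dec}, with the dither taken from $\Lambda_q$ and rounding to $\Lambda$, gives $\Pr\{W\notin\cV(\Lambda)\}\to0$. \hfill$\square$

\medskip
{\bf Remark on the rate-distortion function.} Although CF does not need it, the Wyner-Ziv rate of \cite[Theorem 1]{SD11} follows as well. The decoder can compute $W\bmod\Lambda$. With $\gamma=S/(S+D)$, let it output $\alpha(X+Z_2)-\gamma(W\bmod\Lambda)$. This differs from $Y$ by
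\[
\big[(1-\gamma)G-\gamma E_q\big]+\gamma Q_\Lambda(W).
\]
The bracket has power $\Delta=SD/(S+D)$. The last term has norm at most $2\|W\|$ and is zero outside an event of vanishing probability. Since $\|W\|^2/n$ converges in mean, that term has mean square $o(n)$. So the mean squared distortion tends to $\Delta$. As $1+S/D=S/\Delta$, every rate above $\frac12\log(S/\Delta)$ is achievable at distortion $\Delta$, for each $\Delta\in(0,S)$. For $\Delta\ge S$, the estimate $\alpha(X+Z_2)$ needs no rate at all.

\section{Lattice codes for Compress-and-Forward}
\label{sec:CF}

The source (Node 1) and the relay (Node 2) send $X_1$ and $X_2$, under power constraints $P_1$ and $P_2$. The relay and the destination (Node 3) receive
\[
Y_2=X_1+Z_2,\qquad Y_3=X_1+X_2+Z_3,
\]
where $Z_2,Z_3$ are independent white Gaussian noises of variances $N_2,N_3$. All four parameters are positive. Each relay symbol may depend only on the relay's earlier observations. A rate is achievable if there are codes of at least that rate whose error probability, for a uniform message, tends to zero as the length grows.

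\begin{thm}[Song and Devroye \cite{SD11}]
\label{thm:CF}
On this channel every rate
\[
R<R_{\rm CF}(P_1,P_2):=\frac12\log\left(1+\frac{P_1}{N_3}+\frac{P_1P_2}{P_1N_2+P_1N_3+P_2N_2+N_2N_3}\right)
\]
is achievable by a block Markov CF scheme in which both channel codebooks and the compression codebook are nested lattice codes, and the destination uses only linear combining and nearest-point lattice operations.

With shared random dithers, every block of length $n$ satisfies $\E\|X_i\|^2\le nP_i$ for $i=1,2$. The dithers can also be fixed, provided that a node stays silent in any block whose energy would exceed $nP_i$. The code is then deterministic, and $\|X_i\|^2\le nP_i$ always.
\end{thm}

The proof occupies the rest of this section.

\medskip
{\bf Lattice codebook construction.} By continuity, choose positive $p_1<P_1$ and $p_2<P_2$ with $R<R_{\rm CF}(p_1,p_2)$. Put
\[
S=N_2+\frac{p_1N_3}{p_1+N_3},\qquad D_0=\frac{S\,(p_1+N_3)}{p_2}=\frac{p_1N_2+p_1N_3+N_2N_3}{p_2}.
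\]
Then $R_{\rm CF}(p_1,p_2)=\frac12\log\big(1+\frac{p_1}{N_3}+\frac{p_1}{N_2+D_0}\big)$. Taking $D$ slightly above $D_0$, we can therefore find $\rho_1,\rho_2>1$ with
\begin{align}
2^{2R}&<\rho_1<1+\frac{p_1}{N_3}+\frac{p_1}{N_2+D}, \label{eq:rho1}\\
1+\frac SD&<\rho_2<1+\frac{p_2}{p_1+N_3}. \label{eq:rho2}
\end{align}
Fix an integer $b$ with $\frac{b}{b+1}\cdot\frac12\log\rho_1>R$. We draw two independent random pairs.
\begin{itemize}
\item Node 1 uses $\Lambda_1\subseteq\Lambda_{c1}$, of sizes $p_1$ and $p_1/\rho_1$. Its codebook is $\Lambda_{c1}\cap\cV(\Lambda_1)$.
\item Node 2 uses $\Lambda\subseteq\Lambda_q$, of sizes $\rho_2D$ and $D$. Its compression codebook is $\Lambda_q\cap\cV(\Lambda)$. Its channel codebook is the same set scaled by $\kappa=\sqrt{p_2/(\rho_2D)}$.
\end{itemize}
Given the lattices, we draw for each block $j$ independent dithers $U_1(j)$, $U_2(j)$ and $U(j)$, uniform on $\cV(\Lambda_1)$, $\cV(\Lambda)$ and $\cV(\Lambda_q)$ respectively.

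\medskip
{\bf Encoding.} There are $b+1$ blocks of $n$ channel uses. The message selects codewords $t(1),\dots,t(b)$ of Node 1, so the overall rate exceeds $R$. Set $t(b+1)=0$ and $I(0)=0$. In block $j$ the two nodes send
\[
X_1(j)=\big(t(j)+U_1(j)\big)\bmod\Lambda_1,\qquad
X_2(j)=\kappa\,\big[\big(I(j-1)+U_2(j)\big)\bmod\Lambda\big].
\]
At the end of the block the relay computes $I(j)=Q_{\Lambda_q}(Y_2(j)+U(j))\bmod\Lambda$. As in Section \ref{sec:WZ}, write $E_q(j)=(Y_2(j)+U(j))\bmod\Lambda_q$ and $\widehat Y_2(j)=Y_2(j)-E_q(j)$.

Each of $X_1(j)$, $X_2(j)/\kappa$ and $E_q(j)$ is formed with a fresh dither. By the Crypto lemma, each is uniform on its Voronoi region given the lattices, the message, the noises and the vectors formed before it. That region depends on only one of the two pairs, and the pairs are independent. Hence, for each $j$,
\begin{equation}
\big(\Lambda_1,\Lambda_{c1},X_1(j)\big),\quad\big(\Lambda,\Lambda_q,X_2(j),E_q(j)\big),\quad Z_2(j),\quad Z_3(j)\quad\text{are independent.} \label{eq:indep}
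\end{equation}
By Lemma \ref{lem:shape}, the vectors $X_1(j)$, $X_2(j)$ and $E_q(j)$ are isotropic with powers $p_1$, $p_2$ and $D$. Statement \eqref{eq:indep} supplies the independence needed below, both to add powers and to apply Lemma \ref{lem:dec}.

\medskip
{\bf Decoding.} Node 3 performs three kinds of rounding. We analyze each with the true values of the previously decoded quantities as its inputs. If all these roundings succeed, then by induction so does the actual decoder. The block index is dropped in the displays.

{\it 1) The relay's signal, for $j\le b+1$.} The vector $X_2(j)/\kappa$ lies in $U_2(j)+\Lambda_q$. Node 3 rounds $\beta Y_3(j)/\kappa$ to this coset, where $\beta=p_2/(p_1+p_2+N_3)$. The error
\[
-(1-\beta)\,\frac{X_2}{\kappa}+\frac\beta\kappa\,(X_1+Z_3)
\]
has power
\[
\frac{(1-\beta)^2p_2+\beta^2(p_1+N_3)}{\kappa^2}=\frac{\rho_2D}{1+p_2/(p_1+N_3)}.
\]
By the right half of \eqref{eq:rho2} this is less than $D$, the size of $\Lambda_q$. By Lemma \ref{lem:dec} the rounding succeeds with probability tending to one. From $X_2(j)$, Node 3 obtains
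\[
I(j-1)=\big(X_2(j)/\kappa-U_2(j)\big)\bmod\Lambda
\qquad\text{and}\qquad
Y_3'(j):=Y_3(j)-X_2(j)=X_1(j)+Z_3(j).
\]

{\it 2) The quantized observation, for $j\le b$.} After block $j+1$, Node 3 holds both $I(j)$ and the side information $Y_3'(j)$. The triple $(X_1(j),Z_2(j),Z_3(j))$ is independent of $(\Lambda,\Lambda_q,U(j))$. By the left half of \eqref{eq:rho2}, Theorem \ref{thm:WZ} applies to this triple and yields $\widehat Y_2(j)$ with probability tending to one.

{\it 3) The source's signal, for $j\le b$.} The vector $X_1(j)$ lies in $U_1(j)+\Lambda_{c1}$. Node 3 rounds to this coset the combination
\[
m\left(\frac{Y_3'}{N_3}+\frac{\widehat Y_2}{N_2+D}\right),\qquad\text{where}\quad\frac1m=\frac1{p_1}+\frac1{N_3}+\frac1{N_2+D}.
\]
The error
\[
m\left(-\frac{X_1}{p_1}+\frac{Z_3}{N_3}+\frac{Z_2-E_q}{N_2+D}\right)
\]
has power $m^2\cdot\frac1m=m$. By \eqref{eq:rho1} this is less than $p_1/\rho_1$, the size of $\Lambda_{c1}$. By Lemma \ref{lem:dec}, with probability tending to one Node 3 finds $X_1(j)$, and with it $t(j)=(X_1(j)-U_1(j))\bmod\Lambda_1$.

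\medskip
{\bf Selecting a code.} The second moments $\sigma^2(\Lambda_1)$ and $\sigma^2(\kappa\Lambda)$ are the conditional means of $\|X_1(j)\|^2/n$ and $\|X_2(j)\|^2/n$ given the lattices. They therefore converge in mean to $p_1$ and $p_2$. Call an outcome {\it bad} if any of the following occurs:
\begin{itemize}
\item one of the $3b+1$ roundings fails;
\item $\|X_i(j)\|^2>nP_i$ for some $i$ and $j$;
\item $\sigma^2(\Lambda_1)>P_1$ or $\sigma^2(\kappa\Lambda)>P_2$.
\end{itemize}
Since $b$ is fixed and $p_i<P_i$, the probability $\delta_n$ of a bad outcome tends to zero.

Fix lattices for which the conditional probability of a bad outcome is at most $\delta_n$. Once $\delta_n<1$, their second moments must be at most $P_1$ and $P_2$. The dithered scheme with these lattices thus meets the average power constraints and has error probability at most $\delta_n$.

By averaging once more we can also fix the dithers, keeping the conditional probability of a bad outcome at most $\delta_n$. Silencing the blocks of excessive energy changes the transmissions only on bad outcomes. The resulting deterministic code therefore also has error probability at most $\delta_n$. \hfill$\square$

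\medskip
{\bf Remarks.} The relay's pair is used in both directions. In step 1 the error contains a dither of the coarse lattice and we round to the fine one, while in step 2 the roles are exchanged. These two uses give the two halves of \eqref{eq:rho2}, and the requirement that they be compatible is the usual CF constraint $D>D_0$. We have not shown that our lattices are Rogers-good or that they attain the Poltyrev exponent. Theorem \ref{thm:CF} neither asserts nor needs these properties.

\section{Conclusion}
\label{sec:concl}

We have proved from first principles that nested lattice codes achieve the CF rate of the three node Gaussian relay channel. One bound on the mean number of lattice points in a ball gives two rules for a random lattice of size $s$: its dither has power $s$, and rounding to it removes an error of smaller power made of one dither and independent noise. Given these rules, the analysis of the scheme comes down to computing three powers. It would be interesting to see how far they simplify lattice schemes for larger networks, where one error may contain several dithers drawn from the same nested chain.

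\end{document}
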